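# An Error Floor for Length Generalization, and a Square-Root Threshold for Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

When does accuracy on short sequences force accuracy on long ones? Golowich, Jelassi, Brandfonbrener, Kakade and Malach (2025) study this question for attention over sets of $k$ tokens lying within distance $w$ of one another. Their main theorem states that, for training length $L\ge4w$, the error at test length $\bar L$ is at most a polynomial multiple of the approximation error $\delta$. We show that this statement is false, already for $k=2$ and a five-token vocabulary, and we determine what replaces it.

As $\delta\to0$, the worst-case test error tends to a positive *floor*. For $2\le k\le w$, $L\ge10w$ and $\bar L$ at least a large constant times $L$, the floor is
$$\left(\frac{\min\{k^2,w\}}{\bar L}\right)^{\Theta(L/w)},$$
and adding a term of this size repairs the bound. When $w$, $L$ and $\bar L$ are proportional, the floor vanishes asymptotically if and only if $k=o(\sqrt L)$. The upper bound combines the dual BKR inequality with a counting argument for paths in digraphs.

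## 1 Introduction

Language models are often used on sequences longer than those they were trained on. One explanation for their occasional success is *sparsity*: if each prediction depends on few tokens, then additional context should be harmless. Golowich et al. (2025) formalized this idea. In their model, the label is determined by $k$ tokens planted in an i.i.d. background. The predictor applies a softmax to sets of $k$ positions, using translation-invariant scores that ignore sets of span more than $w$.

Suppose that some predictor in the class has loss at most $\delta$ at every length, and let $\hat h$ minimize the risk on lengths in $[L/2,L]$. Their main result (Theorem 4.3 of the arXiv version) asserts that
$$\text{loss of }\hat h\text{ at length }\bar L\ \le\ \eta_L\eta_{\bar L}\,L\bar L^2\,\delta \tag{1}$$
whenever $k\le w\le L/4$ and $w\mid\bar L-L$. The factors $\eta_\ell$ measure how well short sequences cover the possible locations of the planted tokens.

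This bound is attractive because it is uniform over vocabularies and over the size of the scores. However, it treats $k=2$ and $k=L/4$ identically. *How strong can a guarantee with this uniformity be, and how must it depend on the sparsity?*

**Contributions.** Write $\kappa=\min\{k^2,w\}$. We establish the following.

- The bound (1) is false. With $k=2$, $L=4w$ and five tokens, the unique risk minimizer can have test loss at least $1/(17L)$, however small $\delta$ is (Proposition 4.1).
- No training length removes the failure. For all $2\le k\le w\le L/4$, $\bar L\ge2L$ and $\delta>0$, the test loss can be at least $(\kappa/\bar L)^{7L/w}$ (Theorem 4.2).
- This lower bound is tight up to the constant in the exponent. For $L\ge10w$, the test loss is at most $O(\eta_{\bar L}L\bar L^2\delta)+(C\kappa/\bar L)^{L/(100w)}$ (Theorem 4.3).
- When the three lengths are proportional, the critical sparsity is $\sqrt L$, far below the value $L/4$ allowed in (1) (Corollary 4.4).

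**Related work.** Later quantitative guarantees for transformers require training lengths that depend on the vocabulary and on the weights or precision (Izzo et al., 2025; Henry et al., 2026). Our bounds depend on none of these. To our knowledge, neither the failure of (1) nor a corrected form has appeared before. Appendix A gives further comparisons and credits the techniques that we use.

## 2 Preliminaries

All intervals consist of integers, and $[\ell]=\{1,\dots,\ell\}$. The *span* of a finite set $S$ is $\max S-\min S$. For a word $x$, we write $x_S$ for its tokens at the positions in $S$, in increasing order of position. Juxtaposition of words denotes concatenation.

We use one external result. A set $K$ of coordinates *certifies* an event $A$ at a point $z$ if every point that agrees with $z$ on $K$ belongs to $A$.

**Theorem 2.1 (Dual BKR inequality; Kahn et al., 2011; see also Goldstein and Rinott, 2007, Theorem 1.5).** *Let $P$ be a product measure on a finite product of finite sets, and let $z,z'\sim P$ be independent. For all events $A$ and $B$,*
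$$\Pr[\text{there are disjoint }K,K'\text{ certifying }A\text{ at }z\text{ and }B\text{ at }z'\text{, respectively}]\le P(A\cap B).$$

## 3 Theoretical model

**Basic setup.** We work in the model of Golowich et al. (2025), writing $w$ for their $L_{\mathsf{local}}$. The vocabulary $\mathcal V$ is finite. Labels lie in a convex set $\mathcal Y$ of diameter at most 1 in a normed space, and the loss is the distance in that norm. Throughout, $k\le w\le L/4$, and inputs have length at least $w$.

### 3.1 Distributional assumptions

**Definition 3.1 (Sparse planted correlations).** An *ensemble* is specified by a background distribution $\mu$ on $\mathcal V$, a distribution of planted tuples $Z\in\mathcal V^k$, a function $g^\star:\mathcal V^k\to\mathcal Y$, and distributions $Q_\ell$ on $k$-subsets of $[\ell]$. To sample $(X,Y)\sim\mathcal P_\ell$, draw $S^\star\sim Q_\ell$ and $Z$ independently. Set $X_{S^\star}=Z$ and $Y=g^\star(Z)$, and fill the other positions independently from $\mu$.

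The ensemble has *coverage* $(\eta_\ell)$ if, for all $w\le\ell'\le\ell$, $\Delta\ge0$ and $S\subseteq[\ell]$,
$$Q_\ell(S)\le\eta_\ell\,Q_{\ell'}(S-\Delta)\quad\text{whenever }S-\Delta\subseteq[\ell'],\tag{2}$$
and $Q_{\ell'}(S)\le\eta_\ell Q_\ell(S)$ whenever $S\subseteq[\ell']$.

### 3.2 The hypothesis classes

**Definition 3.2 (Sparse functional attention).** A *head* consists of a score function $g_0$ with values in $\mathbb R\cup\{-\infty\}$ and a value function $g_1:\mathcal V^k\to\mathcal Y$. It computes
$$h_{g_0,g_1}(x)=\frac{\sum_{|S|=k}e^{g_0(S,x_S)}g_1(x_S)}{\sum_{|S|=k}e^{g_0(S,x_S)}}.$$
We call $e^{g_0(S,x_S)}$ the *weight* of $S$. All heads in this paper are *local*, meaning that sets of span more than $w$ have weight zero. They are also *relative*, meaning that $g_0$ is invariant under translations of $S$. A *class* consists of all $h_{g_0,g_1}$ with $g_0\in\mathcal G^{\mathsf{key}}$ and $g_1\in\mathcal G^{\mathsf{val}}$, for two given families of functions.

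Let $\mathcal R_\ell(h)$ be the expected loss under $\mathcal P_\ell$, and let $\mathcal R_{\mathsf{train}}(h)$ be its average over $\ell\in[L/2,L]$. A *risk minimizer* $\hat h$ minimizes $\mathcal R_{\mathsf{train}}$ over the class. The ensemble is *$\delta$-realizable* if some $h^\star$ in the class has $\mathcal R_\ell(h^\star)\le\delta$ for all $\ell$. In that case, $\mathcal R_{\mathsf{train}}(\hat h)\le\delta$.

We also impose two conditions that the argument for (1) uses implicitly. Planted sets have span at most $w$, and on a test input some set almost surely has positive weight. All of our examples satisfy both conditions.

**Definition 3.3 (Error floor).** Let
$$\mathrm{Floor}(k,w,L,\bar L)=\lim_{\delta\downarrow0}\ \sup\ \mathcal R_{\bar L}(\hat h).$$
The supremum is over all vocabularies, label sets, classes, $\delta$-realizable ensembles with coverage $\eta_\ell\le\ell$, and risk minimizers.

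If (1) held, the floor would be zero.

## 4 Theoretical results: the size of the error floor

### 4.1 Lower bounds

**Proposition 4.1 (A five-token counterexample).** *Let $k=2$, $w\ge2$, $L=4w$ and $\bar L\ge2L$. There is an ensemble on five tokens, with $\eta_\ell=1$, having the following property. For every $\delta\in(0,1)$, it is $\delta$-realizable by a class of two heads whose unique risk minimizer satisfies $\mathcal R_{\bar L}(\hat h)\ge1/(17L)$.*

For example, at $w=2$, $L=8$ and $\bar L=16$, the loss is at least $1/136$, whereas (1) would bound it by $2048\,\delta$.

**The gap in the proof of (1).** Lemma C.1 of Golowich et al. (2025) adds independent blocks $Z_1,Z_2,\dots$ to a short input. Its hypothesis controls the increment $f(Z_2,Z_1)$, which shares a block with the part already summed. Its proof applies that control to $f(Z_i,Z_{i-1})$, which for $i\ge3$ does not. The distinction matters because the sets that cross a block boundary can dominate the softmax. In our example, whenever a misleading set fits in a training input, some much heavier set hides it. A longer input has room for the misleading set to appear unhidden.

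This mechanism works at every training length, and it becomes stronger as $k$ grows.

**Theorem 4.2 (Lower bound on the floor).** *Let $2\le k\le w\le L/4$ and $\bar L\ge2L$. There is an ensemble on $2^{O(L/w)}$ tokens, with $\eta_\ell=1$, having the following property. For every $\delta\in(0,1)$, it is $\delta$-realizable by a class of two heads whose unique risk minimizer satisfies*
$$\mathcal R_{\bar L}(\hat h)\ge(\kappa/\bar L)^{7L/w}.$$

In both results, all finite scores lie in $[0,2\log(2L/\delta)]$.

In the construction, a misleading set is hidden unless a chain of $\Theta(L/w)$ rare markers leads up to it. Each marker is a run of $r$ ones. The presence of a run is certified by $r$ tokens, and its absence from $r^2$ consecutive locations is certified by only $2r$ tokens. A $k$-sparse head can therefore enforce the chain while allowing $\Theta(\kappa)$ locations for each marker. The proofs are in Appendix B.

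### 4.2 A matching guarantee

**Theorem 4.3 (Length generalization down to the floor).** *There is an absolute constant $C$ such that the following holds for every head $h$, every ensemble with coverage $(\eta_\ell)$, and all $\bar L\ge L\ge4w$:*
$$\mathcal R_{\bar L}(h)\le15\,\eta_{\bar L}L\bar L^2\,\mathcal R_{\mathsf{train}}(h)+
\begin{cases}(C\kappa/\bar L)^{L/(100w)}&\text{if }L\ge10w,\\[2pt] C\,(\bar L/L)\,k/\sqrt L&\text{if }L<10w.\end{cases}$$

The proof, in Appendix C, moves a distant part of the test input close to the planted tokens without greatly increasing the softmax denominator. We do this in two ways. The first joins the two parts by a fresh word of random length. Obstructions to the join have certificates of size $k$, and two such certificates overlap with probability $O(k^2/w)$. The second takes shortcuts through the blocks of the test input. A counting argument shows that long paths with no shortcut are very rare.

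**Corollary 4.4 (The floor and the critical sparsity).** *Let $2\le k\le w\le L/4$ and $\bar L\ge2L$.*

1. *If $L\ge10w$ and $\bar L\ge C^2\kappa$, then*
$$(\kappa/\bar L)^{7L/w}\le\mathrm{Floor}(k,w,L,\bar L)\le(\kappa/\bar L)^{L/(200w)}.$$
2. *Along any sequence of parameters with $\bar L/w$ bounded, the floor tends to zero if and only if $k/\sqrt L\to0$.*

*Proof.* Let $\delta\to0$ in Theorems 4.2 and 4.3. For the first item, use $C\kappa/\bar L\le(\kappa/\bar L)^{1/2}$. For the second, $L/w$ and $\bar L/L$ are bounded, and $\kappa/\bar L=\Theta(\min\{k^2/L,1\})$. ∎

In the range of the first item, a floor of at most $\varepsilon$ therefore requires, and is achieved by, a training length of order
$$w\left(1+\frac{\log(1/\varepsilon)}{\log(\bar L/\kappa)}\right).$$

**On the scope of the results.** The first item does not extend to $L=4w$, where Proposition 4.1 gives a floor that does not decay with $\bar L$. The condition $k\ge2$ is also needed, since the floor is zero for $k=1$ (Remark C.1). We have not optimized the constants or the coefficient of the training error. Like (1), our results concern the worst case over classes, and they make no claim about which heads gradient descent finds.

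## A Related work

### A.1 Guarantees and obstructions for length generalization

The closest work is Golowich et al. (2025), from which we take the model and the idea of decomposing a long input into block increments. Their counterexamples each drop one hypothesis of (1), while ours satisfy all of the hypotheses. Their guarantee for position coupling is deduced from (1), so its proof is affected as well. We do not study that guarantee here.

Huang et al. (2024) prove length generalization in the limit for an idealized learner. Izzo et al. (2025) give explicit training lengths for one and two layers, including an average-case result, in terms of weight norms, margins and vocabulary size. Yang et al. (2026) show that no computable bound exists for general transformers. Henry et al. (2026) obtain upper and lower bounds at fixed precision through automata. Their obstruction, a state reachable only along a long chain, resembles our chain of markers. None of these works determines the error left by a fixed training length in the planted model, or its dependence on $k$.

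Another known obstruction is the dilution of attention as the input grows (Veličković et al., 2025; Singh et al., 2026). Dilution amplifies an error already present in training. The floor persists at a fixed test length even as the training error tends to zero.

### A.2 Techniques

Kahn et al. (2011) and Smyth (2002) use the dual BKR inequality to show that nearly disjoint events must have overlapping certificates. Lemma C.3 applies this idea to random translates. To pass from real weights to certificates, it uses the standard representation of a softmax by exponential clocks.

Our markers are a sliding-window version of the tribes function (Ben-Or and Linial, 1985). Square-root thresholds arising from birthday collisions also occur in Benjamini et al. (2005) and Dinur et al. (2018), which suggested the scale $k^2$ to us. The shortcuts in Lemma C.5 are in the spirit of loop erasure, and the decoding step resembles Foata's fundamental transformation.

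## B Proofs of the lower bounds

In both constructions, $\mathcal Y=[0,1]$, the label is 0, and $K=2L/\delta\ge16$. The planted set is a fixed subset of $[w]$ containing position 1, so coverage holds with $\eta_\ell=1$. Planted tokens never occur in the background.

There is one value function, which equals $\delta$ on the planted tuple, and there are two score functions. The first gives weight 1 to sets of span at most $w$ carrying the planted tuple, and weight 0 to all others. The resulting head $h^\star$ has loss exactly $\delta$ at every length. We construct the second head $\hat h$ to have loss at most $L/K=\delta/2$ on every training input. It is then the unique risk minimizer.

### B.1 Proof of Proposition 4.1

Plant $(\mathsf s,\mathsf t)$ at positions $\{1,w\}$. The background tokens are $\mathsf a,\mathsf b,\star$, with $\mu(\mathsf b)=1/(4w)$ and $\mu(\star)=1/(4\bar L)$. A pair has value 1 if its first token is $\star$, value $\delta$ if it is $(\mathsf s,\mathsf t)$, and value 0 otherwise. The nonzero weights of $\hat h$ are as follows.

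| Tokens | Distance | Weight |
|---|---|---|
| $(\mathsf s,\star)$, $(\mathsf t,\star)$ or $(\mathsf b,\star)$ | at most $w$ | $K^2$ |
| $(\mathsf t,\mathsf a)$ | $w$ | $K^2$ |
| $(\star,\text{any token})$ | $w$ | $K$ |
| $(\mathsf t,\mathsf a)$ or $(\mathsf t,\mathsf b)$ | $1$ | $1$ |

The pair $\{w,w+1\}$ always has positive weight. Among pairs of positive weight, only those of weight $K$ have nonzero value.

**Training inputs.** Suppose that an input of length at most $4w$ has a pair of weight $K$. Then it has a $\star$ at some position $i\le3w$. If $i\le2w$, this token forms a pair of weight $K^2$ with $\mathsf s$ or $\mathsf t$. If $i>2w$, then $\{2w,i\}$ has weight $K^2$ when $X_{2w}=\mathsf b$, and $\{w,2w\}$ has weight $K^2$ otherwise. There are at most $L$ pairs of weight $K$, so the loss is at most $L/K$.

**Test inputs.** For $3w<i\le\bar L-w$, consider the event that $X_{2w}=\mathsf b$, the only $\star$ is at $i$, and $[i-w,i-1]$ contains no $\mathsf b$. Its probability is at least
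$$\frac1{4w}\cdot\frac1{4\bar L}\cdot\left(1-\frac14-\frac14\right).$$
These events are disjoint, and there are at least $\bar L/2$ of them. Their union thus has probability at least $1/(16L)$. On this union no pair has weight $K^2$, and the output is $K/(K+1)\ge16/17$. ∎

### B.2 Proof of Theorem 4.2

**Parameters.** Set
$$r=\max\{1,\lfloor\sqrt\kappa/3\rfloor\},\qquad d=w-r^2-r+2,\qquad T=\lceil(L-w-k)/d\rceil.$$
Then $r^2\ge\kappa/36$. If $r\ge2$, we also have $3r\le k$ and $9r^2\le w$. In all cases, $\max\{r,7w/9\}\le d\le w$ and $1\le T\le9L/(7w)$.

By continuity, there is $q\in(0,1)$ such that $q^r(2+\bar Lp)=1/2$, where $p=1-q$. Then $q^r\le1/4$, so $p\ge(1-q^r)/r\ge3/(4r)$ and $\bar Lp\ge2$. Consequently,
$$pq^r\ge1/(4\bar L).\tag{3}$$

**The ensemble.** Plant $k$ copies of a token $\mathsf s$ at positions $[k]$. A background token is a vector of independent bits indexed by $0,\dots,T$. Bit 0 equals 1 with probability $1/\bar L$, in which case we call the token *flagged*. Every other bit equals 1 with probability $q$. We regard all bits of $\mathsf s$ as 0.

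There is a *marker of level 0 at $i$* if token $i$ is flagged. For $j\ge1$, there is a *marker of level $j$ at $i$* if bit $j$ equals 1 throughout $[i-r+1,i]$. Define
$$P(i)=[\,i-w+r-1,\ i-d\,],$$
an interval of $r^2$ positions. A marker of level $j$ at $i$ is *faulty* if $i\le w+k$, or if $j<T$ and there is no marker of level $j+1$ at any position of $P(i)$.

**Witnesses.** Let $S$ be a $k$-set of span at most $w$, and put $i=\max S$. Call $(S,x_S)$ a *witness* if it contains all the tokens of a marker at $i$, of some level $j$, and one of the following holds:

- It contains the token $\mathsf s$.
- We have $j<T$, and for every $i'\in P(i)$ it contains a position of $[i'-r+1,i']$ whose bit $j+1$ is 0.

This property depends only on $x_S$ and on $S$ up to translation. If an input contains a witness, it contains a faulty marker.

Conversely, a faulty marker at $i$ has a witness with maximum $i$. If $i\le w+k$, take the marker together with position $k$, which uses at most $r+1\le k$ positions.

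If $i>w+k$, each of the $r^2$ intervals $[i'-r+1,i']$ contains a zero of bit $j+1$. Take an inclusion-minimal set of such zeros meeting all these intervals. No $r+1$ consecutive positions contain three of its elements, since the middle one would be redundant. The intervals cover $r^2+r-1$ positions, so the set has at most $2r$ elements. When $r=1$, it has one element. Together with the marker, it uses at most $k$ positions.

In either case, pad the set to size $k$ within $[\max\{1,i-w\},i]$. This is possible because $i>k$ and $w\ge k$.

**The head.** A tuple has value 1 if its first token is flagged, value $\delta$ if it is $\mathsf s^k$, and value 0 otherwise. Its weight under $\hat h$ is given by the first applicable rule:

1. A witness whose first token is not flagged has weight $K^2$.
2. An interval whose first token is flagged has weight $K$.
3. An interval consisting of $k-1$ copies of $\mathsf s$ followed by a background token has weight 1.
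4. Every other set has weight 0.

The set $[2,k+1]$ always has positive weight. The sets in rules 1 and 3 have value 0.

**Training inputs.** If no token is flagged, the loss is zero. Otherwise, let $i_0\le L$ be the leftmost flagged position, and suppose that no marker at a position $\le i_0$ is faulty. We can then successively find markers of levels $1,\dots,T$ at positions $i_{j+1}\in P(i_j)$. The last one satisfies $i_T\le L-Td\le w+k$, so it is faulty, a contradiction.

Thus some witness has maximum at most $i_0$. Since $k\ge2$, its first token is not flagged, so it has weight $K^2$. Rule 2 applies to at most $L$ sets, and the loss is at most $L/K$.

**Test inputs.** Choose positions satisfying
$$w+k+Tw<i_0\le\bar L-k+1,\qquad i_{j+1}\in\bigcap_{a=0}^{r-1}P(i_j+a)\quad(0\le j<T).$$
Each $i_{j+1}$ has $r^2-r+1\ge r^2/2$ choices. Since $Tw\le\frac97(L-w-k)+w$, the number of choices for $i_0$ is at least
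$$\bar L-\tfrac97L-\tfrac57(w+k)\ \ge\ \bar L-\tfrac{23}{14}L\ \ge\ \bar L/6.$$

Consider the following event. The only flagged position is $i_0$. For each $j\ge1$, the markers of level $j$ are exactly at $i_j,\dots,i_j+a_j$, for some $0\le a_j<r$. Different choices of $(i_0,\dots,i_T)$ give disjoint events.

On such an event, every marker lies beyond $w+k$. Every marker of level $j<T$ at a position $i$ also has $i_{j+1}\in P(i)$. Hence no marker is faulty, there is no witness, and the output is $K/(K+1)\ge16/17$.

The condition on flags has probability at least $1/(e\bar L)$. For level $j\ge1$, require ones on $[i_j-r+1,i_j+a_j]$ and a zero on each side. All of these are background positions, and the requirement has probability $p^2q^{r+a_j}$.

Given this requirement, any other maximal run of at least $r$ ones begins at position $k+1$, just after the second required zero, or just after an unconditioned zero. By a union bound, such a run exists with probability at most $q^r(2+\bar Lp)=1/2$. Summing over $a_j$ and using (3), the condition at level $j$ has probability at least
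$$\tfrac12\,pq^r(1-q^r)\ge1/(12\bar L).$$

The levels are independent, so
$$\mathcal R_{\bar L}(\hat h)\ge\frac{16}{17}\cdot\frac1{6e}\left(\frac{r^2}{24\bar L}\right)^T\ge\frac1{20}\left(\frac{\kappa}{864\,\bar L}\right)^T.$$
Finally, $\kappa/\bar L\le1/8$, so the right side is at least $(\kappa/\bar L)^{5T+2}\ge(\kappa/\bar L)^{7L/w}$. ∎

## C Proof of the upper bound

Fix a head. Let $D(x)$ be the total weight of the $k$-sets in a word $x$. For a parameter $s>0$, put $\phi(x)=e^{-sD(x)}$. Because the head is relative,
$$D(xy)\ge D(x)+D(y),\qquad\text{and hence}\qquad 0<\phi(xy)\le\phi(x)\phi(y)\le1.\tag{4}$$
We write $F_f$ for a fresh word of $f$ independent samples from $\mu$. We use the convention $0/0=0$.

### C.1 Proof of Theorem 4.3

Let $X$ be a test input. Condition on its planted set $S^\star$ and tuple $Z$, which fix the label $Y$. Define
$$N(x)=\sum_Se^{g_0(S,x_S)}\big(g_1(x_S)-Y\big).$$
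Then $\|N(x)\|/D(x)$ is the loss on $x$ whenever $D(x)>0$, and it is zero otherwise.

**Step 1: the training terms.** Let $e(\ell,S)$ be the expected loss on a word of length $\ell$ with $Z$ planted at $S$. Set
$$\mathcal E=\sum_{\ell\in[L/2,L]}\ \sum_{\Delta\ge0:\ S^\star-\Delta\subseteq[\ell]}e(\ell,S^\star-\Delta).$$
By (2), the contribution of a fixed pair $(\ell,\Delta)$ has expectation at most $\eta_{\bar L}\mathcal R_\ell(h)$ over $S^\star$ and $Z$. Only $\Delta<\bar L$ can contribute. Therefore
$$\mathbb E_{S^\star,Z}[\mathcal E]\le\eta_{\bar L}L\bar L\,\mathcal R_{\mathsf{train}}(h).\tag{5}$$

**Step 2: decomposition into blocks.** Put $L_0=\lceil L/2\rceil$. We will choose integers $b$ and $u$ with $1\le b\le w$ and $w+1\le u\le L_0$. Take intervals
$$S^\star\subseteq I'\subseteq I\subseteq[\bar L],\qquad|I'|=u,\quad|I|=L_0,$$
and let $U=X_{I'}$. Working outward from $I$, cut its complement into blocks of length $b$, allowing the two outermost blocks to be shorter. Since $L_0\ge2b$, there are at most $\bar L/b$ blocks.

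For a block $J$ to the right of $I$, let $A_J$ be the part of $N(X)$ contributed by sets with maximum in $J$. For a block to the left, use sets with minimum in $J$. No set of positive weight extends beyond $I$ on both sides, so
$$N(X)=N(X_I)+\sum_JA_J.$$
By (4), $\mathbb E[\|N(X_I)\|/D(X)]\le\mathcal E$.

Consider a right block $J=[j_0+1,j_1]$. Put $W=X_{[j_0-w+1,j_1]}$ and $W^-=X_{[j_0-w+1,j_0]}$. By locality, $A_J$ is a function of $W$, and
$$\|A_J\|\le D(W),\qquad A_J=N(xW)-N(xW^-)\quad\text{for every word }x.\tag{6}$$

Call $J$ *near* if $j_1-\min I'<L$. In this case, let $\alpha=\min\{\min I',\,j_0-L_0+1\}$. The words $X_{[\alpha,j_0]}$ and $X_{[\alpha,j_1]}$ contain the planted set and have lengths in $[L_0,L]$. Thus (4) and (6) give $\mathbb E[\|A_J\|/D(X)]\le2\mathcal E$.

**Step 3: far blocks.** Put
$$f_0=\max\{0,L_0-u-w\},\qquad f_1=L-u-w-b.$$
If $J$ is not near, then $X=G'UGWG''$ with $|G|>f_1\ge0$. The five pieces are independent, and all except $U$ consist of background tokens.

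For $f_0\le f\le f_1$, both $UF_fW$ and $UF_fW^-$ have lengths in $[L_0,L]$. By (4) and (6), $\|A_J\|/D(UF_fW)$ is at most the sum of the losses on these two words. Different values of $f$ give different lengths, so
$$\sum_{f=f_0}^{f_1}\mathbb E\,\frac{\|A_J\|}{D(UF_fW)}\le2\mathcal E.\tag{7}$$

Suppose that we have $\Gamma\ge1$ and $\beta\ge0$ such that, for every such block and every $s>0$,
$$\mathbb E[\phi(X)\mid U,W]\le\Gamma\sum_{f=f_0}^{f_1}\mathbb E[\phi(UF_fW)\mid U,W]+\beta\,\phi(W).\tag{8}$$
Multiply by $\|A_J\|$, take expectations, and integrate using $\int_0^\infty e^{-sD}\,ds=1/D$. By (6) and (7),
$$\mathbb E[\|A_J\|/D(X)]\le2\Gamma\mathcal E+\beta.$$

Left blocks are handled by the mirror-image argument. The comparison words are then subwords of $X$, or words $WF_fU$ and $W^-F_fU$ with $f<|G|$. In each of them the planted set is $S^\star-\Delta$ for some $\Delta\ge0$, as the definition of $\mathcal E$ requires.

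Summing over blocks and applying (5) gives
$$\mathcal R_{\bar L}(h)\le\frac{\bar L}{b}\Big(3\Gamma\eta_{\bar L}L\bar L\,\mathcal R_{\mathsf{train}}(h)+\beta\Big).\tag{9}$$

**Step 4: two choices of parameters.** Let $m=\bar L/w$ and $t=\max\{1,\lfloor L/(10w)\rfloor\}$.

First suppose that $w\ge3$. Take $b=\lfloor w/3\rfloor\ge w/5$ and $u=\max\{w+1,L_0-2w\}$, so that $f_0\le w$. If $t=1$, then $L-u\ge3w-1\ge8w/3$. If $t\ge2$, then $L-u\ge5tw$. In both cases $L-u\ge2t(w+b)$, so $f_1\ge(2t-1)(w+b)$.

Since $\phi(X)\le\phi(UGW)$, Lemma C.2 below gives (8) with $\Gamma=t$ and $\beta=2(2k^2/b)^{t/2}$. Hence
$$\mathcal R_{\bar L}(h)\le15mt\,\eta_{\bar L}L\bar L\,\mathcal R_{\mathsf{train}}(h)+10m\,(10k^2/w)^{t/2}.\tag{10}$$
This also holds for $w\le2$, where its last term exceeds 1. When $L<10w$, we have $t=1$, and (10) proves the theorem.

Now suppose that $L\ge10w$, and take instead $b=w$ and $u=L_0$. Then $f_0=0$ and $f_1\ge(5t-2)w\ge(4t-1)w$. The length of $G$ is a multiple of $w$, so it is at least $4tw$. Cutting $G'$, $G$ and $G''$ into pieces of length $w$ produces $M$ full pieces, where
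$$M\ge(\bar L-L_0)/w-4\ge m/2-9/2\ge m/20.$$
Lemma C.4 below gives (8) with $\Gamma=1$ and $\beta=(28000/m)^{2t}$. Hence
$$\mathcal R_{\bar L}(h)\le3m\,\eta_{\bar L}L\bar L\,\mathcal R_{\mathsf{train}}(h)+m\,(28000/m)^{2t}.\tag{11}$$

**Step 5: combining the bounds.** Let $\xi=w/\kappa$, so that $\xi m=\bar L/\kappa$.

If $\xi\ge m^4$, use (10). Here $\kappa=k^2$ and $t\le m\le\xi\le w$, so $mt\le\bar L$. The last term of (10) is at most
$$(1000m^2/\xi)^{t/2}\le(32\,\xi^{-1/4})^t\le\big(32\,(\xi m)^{-1/5}\big)^t.$$

If $\xi<m^4$, use (11). Its last term is at most
$$(28000^2/m)^t\le\big(28000^2\,(\xi m)^{-1/5}\big)^t.$$

In both cases, the additive term is at most $(C\kappa/\bar L)^{t/5}$ for an absolute constant $C$. The theorem is trivial if $C\kappa>\bar L$. Otherwise, it follows from $t\ge L/(20w)$. ∎

**Remark C.1.** If $k=1$, then $D$ is additive, so $\phi(X)\le\phi(UW)$. With $b=w$ and $u=L_0$, inequality (8) holds for $\Gamma=1$ and $\beta=0$. By (9), the floor is zero.

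### C.2 Joining two words

**Lemma C.2.** *Let $b,t\ge1$ be integers, $v=w+b$ and $g\ge(2t-1)v$. For all words $x,y$,*
$$\mathbb E\,\phi(xF_gy)\le t\sum_{f=w+1}^{(2t-1)v}\mathbb E\,\phi(xF_fy)+2(2k^2/b)^{t/2}\phi(y).$$

*Proof.* For any word $z$, define
$$\lambda_+(z)=\frac{\mathbb E\,\phi(zF_v)}{\phi(z)},\qquad\lambda_-(z)=\frac{\mathbb E\,\phi(F_vz)}{\phi(z)}.$$
Put $\theta=\sqrt{2k^2/b}$ and $G=F_g$. Let $x_i$ be $x$ followed by the first $iv$ tokens of $G$. Let $y_j$ be $y$ preceded by the last $jv$ tokens of $G$.

Let $E_+$ be the event that $\lambda_+(x_i)<\theta$ for all $0\le i<t$. Revealing $v$ tokens at a time gives $\mathbb E[\phi(x_t)\mathbf 1_{E_+}]\le\theta^t$. By (4), this event contributes at most $\theta^t\phi(y)$ to $\mathbb E\,\phi(xGy)$.

Similarly, let $E_-$ be the event that $\lambda_-(y_j)<\theta$ for all $0\le j<t$. It contributes at most $\mathbb E[\phi(y_t)\mathbf 1_{E_-}]\le\theta^t\phi(y)$.

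Outside $E_+\cup E_-$, there are $i,j<t$ with $\lambda_+(x_i)\lambda_-(y_j)\ge2k^2/b$. The words $x_i$ and $y_j$ use disjoint parts of $G$. By (4) and Lemma C.3,
$$\phi(xGy)\le\phi(x_i)\phi(y_j)\le\frac1{k^2}\sum_{f=w+1}^{v}\mathbb E_{F_f}\,\phi(x_iF_fy_j).$$
Sum the right side over all $i,j<t$ and take expectations. The word between $x$ and $y$ in $x_iF_fy_j$ is an i.i.d. word of length $(i+j)v+f\le(2t-1)v$. Each length arises from at most $t$ triples $(i,j,f)$, which proves the lemma. ∎

**Lemma C.3.** *With $v=w+b$ and $\lambda_\pm$ as above, all words $x,y$ satisfy*
$$\frac1b\sum_{f=w+1}^{v}\mathbb E\,\phi(xF_fy)\ge\phi(x)\phi(y)\left(\lambda_+(x)\lambda_-(y)-\frac{k^2}b\right).$$

*Proof.* Let $z=(z_i)_{i\in\mathbb Z}$ be i.i.d. from $\mu$. All events below depend on finitely many coordinates. By the definition of $D$,
$$s\big(D(xz_1\cdots z_v)-D(x)\big)=\sum_Hc_H\mathbf 1\{z\in H\}.$$
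Here the sum is finite, $c_H\ge0$, and each event $H$ prescribes the values of at most $k$ coordinates. Keep each $H$ independently with probability $1-e^{-c_H}$, and let $A$ be the union of the kept events. For every $z$,
$$\Pr_A[z\notin A]=\phi(xz_1\cdots z_v)/\phi(x).$$
Independently, construct $B$ in the same way so that
$$\Pr_B[z\notin B]=\phi(z_{1-v}\cdots z_0\,y)/\phi(y).$$
Let $B_f$ be obtained from $B$ by adding $f$ to all coordinate indices.

For $w<f\le v$, no set of positive weight in $xz_1\cdots z_fy$ meets both $x$ and $y$. Therefore
$$D(xz_1\cdots z_fy)\le D(xz_1\cdots z_v)+D(z_{f-v+1}\cdots z_fy).$$
It follows that
$$\mathbb E\,\phi(xF_fy)\ge\phi(x)\phi(y)\ \mathbb E_{A,B}\Pr_z[z\notin A\cup B_f].\tag{12}$$

Now fix $A$ and $B$. Choose certificates $K(z)$ for $z\in A$ and $K'(z')$ for $z'\in B$, each of size at most $k$. Let $z'$ be an independent copy of $z$. Applying Theorem 2.1 to $z$ and the translate of $z'$ by $f$ gives
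$$\Pr[A\cap B_f]\ge\Pr\big[z\in A,\ z'\in B,\ K(z)\cap(K'(z')+f)=\emptyset\big].$$
For given $z$ and $z'$, the certificates intersect for at most $k^2$ values of $f$. Thus the average of $\Pr[A\cap B_f]$ over our $b$ values of $f$ is at least $\Pr[A]\Pr[B]-k^2/b$. By inclusion–exclusion,
$$\frac1b\sum_{f=w+1}^v\Pr[z\notin A\cup B_f]\ge\Pr[z\notin A]\Pr[z\notin B]-\frac{k^2}b.$$
Since $A$ and $B$ were chosen independently, the right side has expectation $\lambda_+(x)\lambda_-(y)-k^2/b$. Combining this with (12) completes the proof. ∎

### C.3 Taking shortcuts

In a digraph, a *break* of a list of vertices is a pair of consecutive entries with no arc from the first to the second.

**Lemma C.4.** *Let $x,y$ be words of length at least $w$, and let $t\ge1$ be an integer. Let $G',G,G''$ be independent background words with $|G|=gw$, where $g\ge4t$ is an integer. Put $M=g+\lfloor|G'|/w\rfloor+\lfloor|G''|/w\rfloor$. Then*
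$$\mathbb E\,\phi(G'xGyG'')\le\sum_{r=0}^{4t-1}\mathbb E\,\phi(xF_{rw}y)+(1400/M)^{2t}\phi(y).$$

*Proof.* List the consecutive length-$w$ pieces of $G$, then those of $G'$, then those of $G''$, discarding remainders. This gives i.i.d. words $B_1,\dots,B_M$. Put $B_{\mathsf{in}}=x$.

Given these words, form a random digraph on $[M]\cup\{\mathsf{in},\mathsf{out}\}$ with independent arcs. For $i\in[M]\cup\{\mathsf{in}\}$ and $j\in[M]\setminus\{i\}$, set
$$\Pr[i\to j]=\frac{\phi(B_iB_j)}{\phi(B_i)},\qquad\Pr[i\to\mathsf{out}]=\frac{\phi(B_iy)}{\phi(B_i)\phi(y)}.$$
These are probabilities by (4). In a concatenation of words of length at least $w$, a set of positive weight lies within two consecutive words. Hence, for distinct $i_1,\dots,i_r$,
$$\phi(xB_{i_1}\cdots B_{i_r}y)=\phi(x)\phi(y)\Pr[\mathsf{in}\to i_1\to\cdots\to i_r\to\mathsf{out}\mid B_1,\dots,B_M].\tag{13}$$

In the same way, each of $\phi(G')$ and $\phi(G'')$ is at most the conditional probability that its pieces form a path in the listed order. The three paths use disjoint arcs. Therefore
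$$\mathbb E\,\phi(G'xGyG'')\le\phi(x)\phi(y)\Pr[E],$$
where $E$ is the event that $\mathsf{in}\to1\to\cdots\to g\to\mathsf{out}$ and the list $1,\dots,M$ has at most two breaks.

The law of the digraph is invariant under permutations of $[M]$. Taking expectations in Lemma C.5, with $n=4t$, thus gives
$$\Pr[E]\le\sum_{r=0}^{4t-1}\Pr[\mathsf{in}\to1\to\cdots\to r\to\mathsf{out}]+(1400/M)^{2t}.$$
Now apply (13) and $\phi(x)\le1$. ∎

**Lemma C.5.** *Fix a digraph on $[M]\cup\{\mathsf{in},\mathsf{out}\}$ and integers $4\le n\le g\le M$ with $4\mid n$. Let $p_r$ be the fraction of orderings $\pi$ of $[M]$ such that $\mathsf{in}\to\pi_1\to\cdots\to\pi_r\to\mathsf{out}$. Call an ordering good if it has this property for $r=g$ and has at most two breaks. Then the fraction of good orderings is at most*
$$\sum_{r=0}^{n-1}p_r+(1400/M)^{n/2}.$$

*Proof.* Let $\pi$ be good. Put $c_0=\mathsf{in}$, and let $c_i$ be the last out-neighbor of $c_{i-1}$ in the list $\pi_1,\dots,\pi_g,\mathsf{out}$. Each step moves forward in the list, so the process ends with $c_{r+1}=\mathsf{out}$ for some $r=r(\pi)$. Put $a=\min\{r,n\}$ and write
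$$\pi=T_1\,c_1\,T_2\,c_2\cdots T_a\,c_a\,T,$$
where the segments $T_i$ and $T$ may be empty. For $1\le i\le a$, two facts hold:

1. If $T_i$ is nonempty, its first entry is an out-neighbor of $c_{i-1}$.
2. No entry of $\pi_1,\dots,\pi_g$ after $c_i$ is an out-neighbor of $c_{i-1}$.

Form $T_i'$ by moving the first entry of $T_i$ to its end, and let $R=T_1'\cdots T_a'T$.

We claim that $(c_1,\dots,c_a)$ and $R$ determine $\pi$. Consider the first $g-a$ entries of $R$, and suppose that $T_1',\dots,T_{i-1}'$ have been identified and removed. By the two facts, $T_i'$ ends at the last remaining out-neighbor of $c_{i-1}$, and it is empty if there is none. This recovers each segment in turn and proves the claim.

**Short paths.** Fix $r<n$. On good orderings with $r(\pi)=r$, the map $\pi\mapsto c_1\cdots c_rR$ is injective. Its image consists of orderings counted by $p_r$. These good orderings therefore form a fraction at most $p_r$ of all orderings.

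**Long paths.** Suppose that $r(\pi)\ge n$. Partition $c_1,\dots,c_n$ into the $n/2$ ordered pairs
$$(c_{4j+1},c_{4j+3}),\quad(c_{4j+2},c_{4j+4})\qquad(0\le j<n/4).$$
By fact 2, none of these pairs is an arc. Insert them into $R$ as indivisible units, in any places and in any order. The number of distinct orderings obtained is
$$\frac{(M-n/2)!}{(M-n)!}\ge\left(\frac M{2e}\right)^{n/2}.$$

Every consecutive pair of $R$ that was not consecutive in $\pi$ contains the last entry of some $T_i'$. Thus $R$ has at most $2n+2$ breaks. Each insertion adds at most three, so every resulting ordering has at most $2n+2+3n/2\le4n$ breaks.

The inserted pairs are among these breaks. Given the resulting ordering, there are therefore at most $2^{4n}$ possibilities for them. Each possibility determines $R$ and the set $\{c_1,\dots,c_n\}$. It also determines the order of that set, because fact 2 makes $c_i$ the only out-neighbor of $c_{i-1}$ in $\{c_i,\dots,c_n\}$. By the claim, it determines $\pi$.

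Double counting now bounds the fraction of good orderings with $r(\pi)\ge n$ by
$$2^{4n}(2e/M)^{n/2}=(512e/M)^{n/2}\le(1400/M)^{n/2}.\qquad∎$$
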